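# Stabilization by adding slaves for single-master multi-slave teleoperation systems with a rate-limited scheduled channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-master multi-slave (SMMS) teleoperation over a shared channel, the master is driven by the average of $N$ stored slave positions, refreshed one at a time. Existing stability criteria fail when $N$ is large. We ask whether the system itself fails, and prove the opposite for the event-triggered adaptive controller of Li, Li, Liu, Dong and Johansson. In whatever order they are refreshed, the stored positions act as a damper whose coefficient grows with $N$. Suppose that the external forces are square integrable, the delays are bounded, the master broadcasts to all slaves, and the slaves' transmissions are at least a fixed time apart. Then, for gains in any compact set of positive values, every sufficiently large group of slaves synchronizes under every scheduling protocol. For transmission period $h$, constant delays and common slave gains, we give an explicit frequency criterion, which tends to a condition $Nh>T_*$ as $h\to0$. In this limit, for an open set of gains and delays and robots with at least two joints, the threshold is sharp for the unweighted Try-Once-Discard (TOD) protocol: when $Nh$ is slightly below $T_*$, an open set of solutions diverges.

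## I. Introduction

An SMMS teleoperation system lets one operator move several remote manipulators in formation. When the slaves share a channel, a protocol such as Round-Robin (RR) or TOD decides which of them reports next. The master keeps a table of the latest reports and is attracted to their average [1], [2]. Each added slave makes this table older.

Scheduled loops are usually analyzed by treating the age of the data as a perturbation [3]–[5]. This gives an upper bound on the transmission interval, which can be improved when a lower bound is also known [6]. For SMMS systems, Li et al. [2] obtained criteria of this type for RR and TOD, and found that the certified interval shrinks as $N$ grows. The recent work [1] adds parameter adaptation, virtual systems and event triggering. With fixed gains and a fixed transmission period, its linear matrix inequalities (LMIs) are feasible for only finitely many $N$ (Remark 1).

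This paper asks what happens beyond that range: does a large group of slaves actually destabilize the system? Slow updating does not give an immediate answer. The loop has static gain one for every $N$, so it has no small gain. Moreover, TOD may concentrate its transmissions on a few slaves, in step with an oscillation.

Several earlier ideas are related. Waiting between moves is the classical remedy for delay with one slave [7]. Under RR, with slaves that move identically, the table is a distributed delay, and spreading a delay can suppress oscillations [8]. The Finito optimization method also feeds back the mean of a table and benefits from a large table, under random updating [9]. Our storage function is the variance of the table. Variance served as a Lyapunov function for a replace-the-farthest-point process in [10], and its update formula is elementary [11]. To our knowledge, its use as a protocol-independent source of damping is new, as is the resulting threshold.

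There are three contributions.

- For square-integrable forces, bounded time-varying delays and a rate-limited backward channel, all sufficiently large $N$ synchronize under every protocol. The slaves may have different gains from any compact set of positive values, and the required $N$ grows at most linearly with the delay bound (Theorem 1).
- For periodic transmission, constant delays and common slave gains, the sufficient number of slaves is given by one scalar frequency response (Theorem 2).
- Under a condition on that response, and with at least two joints, this number is asymptotically exact for unweighted TOD as $h\to0$ (Theorem 3). The condition holds on an open set of parameters. We also exhibit systems that lose synchronization and then regain it as $N$ increases (Corollary 1).

*Notations.* The Euclidean norm is $|\cdot|$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are used for both functions and sequences. The Laplace variable is $p$, and $j^2=-1$. The index set of the robots is $\mathcal M=\{m,s1,\dots,sN\}$.

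## II. Preliminaries and problem formulation

### A. Dynamic models

Robot $z\in\mathcal M$ has position $q_z\in\mathbb R^n$, control torque $\tau_z$ and external force $f_z$, and obeys

$$M_z(q_z)\ddot q_z+C_z(q_z,\dot q_z)\dot q_z+G_z(q_z)=f_z+\tau_z .\tag{1}$$

We use the standard properties of manipulators with revolute joints.

- **P1.** $M_z$ is symmetric, bounded and uniformly positive definite.
- **P2.** $\dot M_z-2C_z$ is skew-symmetric.
- **P3.** $|C_z(q,x)y|\le c_z|x||y|$.
- **P4.** $M_zx+C_zy-G_z=Y_z(q,\dot q,x,y)\theta_z$ with $\theta_z$ constant. The regressor $Y_z$ is continuous, and it is bounded whenever $\dot q,x,y$ are bounded.

Slave $i$ has a constant formation offset $\gamma_i$, with $\sum_i\gamma_i=0$. We subtract $\gamma_i$ from its actual, virtual and stored positions. This changes neither the average nor the transmission errors, so the offsets do not appear below.

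Following [1], each robot carries a virtual system driven by the signal $y_z$ that it receives:

$$\ddot x_z=-\alpha_z\dot x_z+\kappa_ze_z-\beta_z(x_z-y_z),\qquad e_z=q_z-x_z .\tag{2}$$

Put $r_z=\dot q_z+\lambda_ze_z$ and $Y_z=Y_z(q_z,\dot q_z,\lambda_z\dot e_z,\lambda_ze_z)$. With $\Gamma_z>0$, the controller is

$$\tau_z=-\kappa_zr_z-Y_z\hat\theta_z+\sigma_z,\qquad \dot{\hat\theta}_z=\Gamma_zY_z^\top r_z,\tag{3}$$

$$|\sigma_z|\le\chi_z|r_z|+\epsilon_ze^{-\nu_zt},\qquad 0\le\chi_z<\kappa_z,\quad \epsilon_z\ge0,\quad\nu_z>0 .\tag{4}$$

Here $\sigma_z$ is the error caused by holding the torque between events. The torque trigger of [1, Theorem 1] enforces (4), and continuous updating gives $\sigma_z=0$.

**Assumption 1.** All gain vectors $(\alpha_z,\beta_z,\kappa_z,\lambda_z)$ lie in a compact set $\mathcal G\subset(0,\infty)^4$ that does not depend on $N$, and $f_z\in\mathcal L_2$.

### B. Description of the scheduled data transmission

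At each of the instants $0=s_0<s_1<\cdots$, one slave $i_k$ overwrites its table entry:

$$\hat x_{i,k}=\begin{cases}x_{si}(s_k),&i=i_k,\\ \hat x_{i,k-1},&i\ne i_k,\end{cases}\qquad u_k=\frac1N\sum_{i=1}^N\hat x_{i,k},\qquad v_k=u_k-u_{k-1}.\tag{5}$$

The initial entries $\hat x_{i,-1}$ are arbitrary. We set $u(t)=u_k$ on $[s_k,s_{k+1})$ and $u(0^-)=u_{-1}$.

**Definition 1.** A *protocol* is any way of choosing the indices $i_k$. The TOD protocol with weights $Q_i>0$ chooses

$$i_k\in\arg\max_i\ \eta_{i,k}^\top Q_i\eta_{i,k},\qquad \eta_{i,k}=\hat x_{i,k-1}-x_{si}(s_k).\tag{6}$$

It is *unweighted* if all $Q_i=I$.

**Assumption 2.** There is $\underline h>0$ such that $s_{k+1}-s_k\ge\underline h$.

**Assumption 3.** There are $d>0$, $c\ge0$ and a nonnegative $\rho\in\mathcal L_2$ with the following property. For each $t\ge0$ and each $i$, some $t',t''\in[\max\{0,t-d\},t]$ satisfy

$$|y_m(t)-u(t')|\le\rho(t),\qquad |y_{si}(t)-x_m(t'')|\le c|\dot x_m(t'')|+\rho(t).\tag{7}$$

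Assumption 3 covers both forward channels of [1]. For time-triggered broadcasting, take $c=0$ and let $d$ be the largest delay plus the largest sampling interval. For event-triggered broadcasting, (7) follows by taking the square root of the triggering inequality. Bounded initial histories are absorbed in $\rho$. No bound on the derivatives of the delays is needed.

Assumption 2 is not made in [1]. It says that the backward channel has a finite packet rate. If the slaves' transmissions are event-triggered, it must be enforced as a waiting time.

### C. Problem formulation

The *initial data* consist of $q_z,\dot q_z,x_z,\dot x_z,\hat\theta_z$ at time zero, the initial table, and bounded channel histories. The system *synchronizes* if, along every solution, all $q_m-q_{si}$ and $\dot q_z$ are bounded and tend to zero. A solution *diverges* if $\limsup_{t\to\infty}t^{-1}\ln|\dot q_{s1}(t)|>0$. The problem is to decide whether the system synchronizes for large $N$ when the gains and the channel are fixed.

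**Remark 1.** The LMIs of [1, Theorem 1] cannot decide this. Take $N\ge2$, period $h$ and common slave gains, and use the notation of that paper. A Schur complement in $\Omega_i<0$ gives $P_i>NQ_i>N(N-1)U_i$. The diagonal blocks of $\Xi_i<0$ give $Z_i<hU_i$ and $hP_i<(\beta_m\alpha_s/\beta_s)I$. Its first and sixth blocks give $\alpha_mI>\frac14\beta_m^2h^2\sum_{l\ne i}Z_l^{-1}$. Feasibility therefore requires

$$N(N-1)^2h^2<\frac{4\alpha_m\alpha_s}{\beta_m\beta_s}.\tag{8}$$

## III. Main results

### A. Synchronization with many slaves

We first separate the robots from the network by the usual adaptive-control estimate [1], [12]. With $\tilde\theta_z=\theta_z-\hat\theta_z$, equations (1) and (3) give

$$M_z\dot r_z+C_zr_z+\kappa_zr_z=Y_z\tilde\theta_z+\sigma_z+f_z .\tag{9}$$

**Lemma 1.** Under Assumption 1, $r_z\in\mathcal L_2\cap\mathcal L_\infty$ and $\tilde\theta_z\in\mathcal L_\infty$. The bounds depend only on $|r_z(0)|$, $|\tilde\theta_z(0)|$, $\|f_z\|_2$ and the constants of robot $z$ and its controller. If $e_z$ and $\dot x_z$ are bounded, then $r_z\to0$.

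*Proof.* Let $\mathcal V=\frac12r_z^\top M_zr_z+\frac12\tilde\theta_z^\top\Gamma_z^{-1}\tilde\theta_z$. By P2, (4) and (9),

$$\dot{\mathcal V}=-\kappa_z|r_z|^2+r_z^\top(\sigma_z+f_z)\le-\frac{\kappa_z-\chi_z}{2}|r_z|^2+\frac{(|f_z|+\epsilon_ze^{-\nu_zt})^2}{2(\kappa_z-\chi_z)} .$$

Integration gives the bounds. If $e_z$ and $\dot x_z$ are bounded, so are $\dot q_z$, $\dot e_z$ and $Y_z$. Then $\dot r_z\in\mathcal L_\infty+\mathcal L_2$ by (9). Hence $r_z$ is uniformly continuous, and Barbalat's lemma applies. ∎

We consider solutions on $[0,\infty)$. This is no restriction for the triggers of [1]. On a bounded interval, the estimate above and the linear equations for $x_z,e_z$ keep the state bounded and uniformly continuous. The trigger thresholds stay away from zero there, so events cannot accumulate.

Put $\xi_z=\operatorname{col}\{x_z-u,\dot x_z,e_z\}$. Between transmissions,

$$\dot\xi_z=A_z\xi_z+\operatorname{col}\{0,\beta_z(y_z-u),r_z\},\qquad A_z=\begin{bmatrix}0&1&0\\-\beta_z&-\alpha_z&\kappa_z\\0&-1&-\lambda_z\end{bmatrix}\otimes I,\tag{10}$$

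and at $s_k$ the state jumps by $-\operatorname{col}\{v_k,0,0\}$. The characteristic polynomial of the $3\times3$ matrix is

$$p^3+(\alpha_z+\lambda_z)p^2+(\alpha_z\lambda_z+\beta_z+\kappa_z)p+\beta_z\lambda_z,$$

which is Hurwitz for all positive gains. By compactness, there are $K,\mu_0,\bar\beta>0$, depending only on $\mathcal G$, such that $|e^{A_zt}|\le Ke^{-2\mu_0t}$ and $\beta_z\le\bar\beta$.

Next consider the table. Define

$$W_k=\frac1{2N}\sum_{i=1}^N|\hat x_{i,k}-u_k|^2,\qquad w_k=x_{si_k}(s_k)-u_{k-1}.$$

**Lemma 2.** For every protocol,

$$W_k-W_{k-1}=w_k^\top v_k-\frac{N+1}{2}|v_k|^2 .\tag{11}$$

*Proof.* Translate so that $u_{k-1}=0$. The new entry is $w_k$, the overwritten entry is $w_k-Nv_k$, and the new mean is $v_k$. Therefore $2N(W_k-W_{k-1})=|w_k|^2-|w_k-Nv_k|^2-N|v_k|^2$, which is (11). ∎

If $w_k$ is read as a force and $v_k$ as a velocity, (11) is the energy balance of a lossless element together with a damper of coefficient $(N+1)/2$. The protocol affects only the lossless element. It remains to bound the energy that the robots can supply, independently of $N$. Let

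$$\mu=\min\{\mu_0,1/d\},\qquad J(t)=\sum_{s_k\le t}e^{-\mu(t-s_k)}|v_k|,$$

$$E=W_{-1}+\|\rho\|_2^2+\max_z\big(|\xi_z(0^-)|^2+\|r_z\|_2^2\big).$$

Below, $C$ denotes constants that depend only on $\mathcal G,c,d,\underline h$.

**Lemma 3.** Let Assumptions 1–3 hold. There are a constant $C_0$, depending only on $\mathcal G$ and $c$, and continuous functions $a_z\ge0$ tending to zero, such that

$$|\xi_z(t)|\le C_0J(t)+a_z(t),\qquad \|a_z\|_2^2+\|a_z\|_\infty^2+\sum_ka_z(s_k)^2\le CE .\tag{12}$$

Moreover, if $\|v\|_2<\infty$ along every solution, then the system synchronizes.

*Proof.* For $0\le t'\le t$ we have $J(t')\le e^{\mu(t-t')}J(t)$. Hence

$$\int_0^te^{-2\mu_0(t-t')}J(t')\,dt'\le J(t)/\mu_0 .$$

If also $t-t'\le d$, then $e^{\mu d}<3$ gives $J(t')\le3J(t)$ and $|u(t')-u(t)|\le3J(t)$.

Suppose that $|y_z-u|\le b_zJ+\rho_z$ for a constant $b_z$ and a nonnegative function $\rho_z$. Variation of constants in (10), including the jumps, gives $|\xi_z|\le K(1+\bar\beta b_z/\mu_0)J+a_z$, where

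$$\dot a_z=-2\mu_0a_z+K(\bar\beta\rho_z+|r_z|),\qquad a_z(0)=K|\xi_z(0^-)| .$$

In particular, $e^{2\mu_0t}a_z(t)$ is nondecreasing.

For the master, (7) allows $b_m=3$ and $\rho_m=\rho$. Put $C_m=K(1+3\bar\beta/\mu_0)$. For a slave,

$$|y_{si}(t)-u(t)|\le(1+c)|\xi_m(t'')|+3J(t)+\rho(t).$$

We may thus take $b_{si}=3+3(1+c)C_m$ and $\rho_{si}=\rho+(1+c)e^{2\mu_0d}a_m$. This proves the first inequality of (12) with $C_0=K(1+\bar\beta b_{si}/\mu_0)$.

Each $a_z$ is the state of a stable scalar filter with an $\mathcal L_2$ input. Hence $a_z\to0$ and $\|a_z\|_2^2+\|a_z\|_\infty^2\le CE$. The bound on the samples follows because $a_z\ge e^{-2\mu_0\underline h}a_z(s_k)$ on the disjoint intervals $[s_k,s_k+\underline h)$.

Finally, $J(s_k)\le\sum_{l\le k}e^{-\mu\underline h(k-l)}|v_l|$, and $J$ decays exponentially between transmissions. If $\|v\|_2<\infty$, Young's convolution inequality gives $J\to0$ and

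$$\|J\|_2^2+\|J\|_\infty^2\le C\|v\|_2^2 .\tag{13}$$

Then every $\xi_z$ is bounded and tends to zero. So does $q_m-q_{si}=(x_m-u)-(x_{si}-u)+e_m-e_{si}$. By Lemma 1, so does $\dot q_z=r_z-\lambda_ze_z$. ∎

**Theorem 1.** Consider (1)–(5) under Assumptions 1–3. If

$$(N+1)\,\underline h>T_0:=2C_0\max\{d,1/\mu_0\},\tag{14}$$

then:

1. the system synchronizes under every protocol;
2. under TOD with any weights, $\eta_{i,k}\to0$ for every $i$;
3. if $(N+1)\underline h\ge2T_0$, then under every protocol
$$\|v\|_2^2\le CE/N,\qquad \|q_m-q_{si}\|_2^2+\|q_m-q_{si}\|_\infty^2\le CE,$$
with $C$ independent of $N$.

*Proof.* The vector $w_k$ is the first block of $\xi_{si_k}(s_k^-)$. By (12),

$$|w_k|\le C_0\sum_{l<k}e^{-\mu\underline h(k-l)}|v_l|+\bar a_k,\qquad \bar a_k=a_{si_k}(s_k),\qquad\|\bar a\|_2^2\le NCE .$$

The convolution kernel has sum $C_0/(e^{\mu\underline h}-1)\le T_0/(2\underline h)$. Put $\Delta=(N+1)/2-T_0/(2\underline h)>0$. Summing (11) over $k\le k_1$, and using Young's inequality and $W_{k_1}\ge0$, we obtain

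$$\Delta\sum_{k\le k_1}|v_k|^2\le W_{-1}+\|\bar a\|_2\Big(\sum_{k\le k_1}|v_k|^2\Big)^{1/2}.\tag{15}$$

Hence $\|v\|_2^2\le2W_{-1}/\Delta+\|\bar a\|_2^2/\Delta^2$, and Lemma 3 gives Claim 1.

Since $\eta_{i_k,k}=-Nv_k\to0$, rule (6) gives Claim 2. In Claim 3 we have $\Delta\ge(N+1)/4$, so $\|v\|_2^2\le CE/N$. The remaining bound follows from (12) and (13). ∎

**Remark 2.** Condition (14) bounds the transmission intervals from below, and no upper bound on the backward intervals is used. Thus, for any fixed $N$, gains and delay bound, synchronization can also be obtained by slowing the backward channel alone.

### B. A frequency criterion

The constant $T_0$ is not optimized. It can be replaced by an explicit one when the rest of the loop is time invariant.

**Assumption 4.** The slaves share the gains $(\alpha_s,\beta_s,\kappa_s,\lambda_s)$, the instants are $s_k=kh$, and for constant delays $T_m,T_s\ge0$,

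$$y_m(t)=u(t-T_s),\qquad y_{si}(t)=x_m\big(h\lfloor(t-T_m)/h\rfloor\big).$$

This implies Assumptions 2 and 3. The robots themselves may still differ.

For $z\in\{m,s\}$, the transfer function from $y_z$ to $x_z$ and the loop transfer function are

$$H_z(p)=\frac{\beta_z}{p^2+\alpha_zp+\beta_z+\kappa_zp/(p+\lambda_z)},\qquad L(p)=H_m(p)H_s(p)e^{-pD},$$

where $D=T_m+T_s$. Define

$$\Theta(\omega)=\frac{2\operatorname{Im}L(j\omega)}{\omega},\qquad T_*=\sup_{\omega>0}\Theta(\omega).\tag{16}$$

Since $L(0)=1$ and $\Theta(\omega)\to0$ as $\omega\to\infty$, we have $0\le T_*<\infty$.

Let $g_z$ be the impulse response of $H_z$, extended by zero to $t<0$. For $k\ge1$ put

$$\ell^m_k=\int_{(k-1)h-T_s}^{kh-T_s}g_m,\qquad \ell^s_k=\int_{(k-1)h-T_m}^{kh-T_m}g_s .$$

Let $\ell=\ell^m*\ell^s$ and $L_h(p)=\sum_k\ell_ke^{-pkh}$. The sequence $\ell$ decays exponentially, has sum one, and satisfies $\|\ell\|_1\le B:=\|g_m\|_1\|g_s\|_1$.

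Variation of constants for the master and then for a slave gives, with $u_k=u_{-1}$ for $k<0$,

$$x_{si}(kh)=\sum_{l\ge1}\ell_lu_{k-l}+b_{i,k}.\tag{17}$$

The remainder $b_{i,k}$ consists of an exponentially decaying response to the initial data and the sampled responses of stable filters to $r_m,r_{si}$. It is square summable in $k$, by the argument used for $a_z$. It is also bounded by a constant times the sum of $\|r_m\|_\infty$, $\|r_{si}\|_\infty$ and the size of the initial data.

**Theorem 2.** Under Assumptions 1 and 4:

1. the system synchronizes under every protocol if
$$N>N_*(h):=2\sup_{0<\omega\le\pi/h}\operatorname{Re}\frac{L_h(j\omega)}{1-e^{-j\omega h}};\tag{18}$$
2. $hN_*(h)\to T_*$ as $h\to0$.

*Proof.* By (17), $w_k=\sum_{l\ge1}\psi_lv_{k-l}+b_{i_k,k}$, where $\psi_l=-\sum_{l'>l}\ell_{l'}$. The transfer function of $\psi$ is

$$\Psi(p)=\frac{L_h(p)-e^{-ph}}{1-e^{-ph}} .$$

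On the imaginary axis, $e^{-ph}/(1-e^{-ph})$ has real part $-1/2$. Hence $\operatorname{Re}\Psi(j\omega)\le(N_*+1)/2$. Parseval's identity, applied to $v$ truncated at $k_1$, gives

$$\sum_{k\le k_1}v_k^\top(\psi*v)_k\le\frac{N_*+1}{2}\sum_{k\le k_1}|v_k|^2 .$$

Thus (15) holds with $\Delta=(N-N_*)/2$ and $\bar a_k=|b_{i_k,k}|$. Lemma 3 proves Claim 1.

For Claim 2, note that

$$\sum_k\ell_k^me^{-pkh}=\int_0^\infty g_m(t)e^{-ph\lceil(t+T_s)/h\rceil}dt,$$

and similarly for $\ell^s$. So $L_h\to L$ locally uniformly on $\operatorname{Re}p>-\mu_0$. Since $L_h(0)=L(0)=1$, the maximum principle gives the same convergence of $(L_h-1)/p$ to $(L-1)/p$. Therefore

$$2h\operatorname{Re}\frac{L_h(j\omega)}{1-e^{-j\omega h}}=h+2\operatorname{Re}\Big[\frac{L_h(j\omega)-1}{j\omega}\cdot\frac{j\omega h}{1-e^{-j\omega h}}\Big]\longrightarrow\Theta(\omega)$$

uniformly on each interval $(0,R]$. On $[R,\pi/h]$ the left side has modulus at most $\pi B/R$. Letting $R\to\infty$ and using $T_*\ge0$ proves Claim 2. ∎

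### C. Sharpness under the TOD protocol

In this subsection Assumptions 1 and 4 hold, $n\ge2$, and TOD is unweighted. The gains and delays are fixed, while $h$ and $N$ vary.

**Definition 2.** TOD is *unstable at $T$* if there is $\delta>0$ such that, whenever $h<\delta$ and $|Nh-T|<\delta$, the system with $f_z=\sigma_z=0$ has a diverging solution. It is *robustly unstable at $T$* if, for these $(h,N)$, any given forces in $\mathcal L_2$ and any given constants in (4), all solutions from some nonempty open set of initial data diverge. Histories are measured in the supremum norm.

We look for spiralling solutions in which $N_a$ slaves are served cyclically and the others are never served. For $0<S<T$ and $N_a=\lfloor S/h\rfloor$, define

$$F(p;T,S)=pT-L(p)(1-e^{-pS}),\qquad F_h(p)=N(1-e^{-ph})-L_h(p)(1-e^{-pN_ah}).$$

**Lemma 4.** Suppose that $0<S<T$, $\operatorname{Re}p_0>0$ and $F(p_0;T,S)=0$. Then $T<T_*$. Suppose further that, for all $p$ near $p_0$,

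$$|1-e^{-pS}|>1\quad\text{and}\quad t\mapsto|1-e^{-pt}|\ \text{ is strictly increasing on }[0,S].\tag{19}$$

Then TOD is unstable at $T$.

*Proof.* As $h\to0$ and $Nh\to T$, we have $F_h\to F$ locally uniformly. Also $F\not\equiv0$, since $F'(0)=T-S$. By Hurwitz's theorem, whenever $h$ and $|Nh-T|$ are less than some $\delta$, the function $F_h$ has a zero $p_h$ close to $p_0$, and $N_a<N$. Put $\varrho=|e^{p_hh}|>1$. The equation $F_h(p_h)=0$ shows that $L_h(p_h)\ne0$.

Identify a plane in $\mathbb R^n$ with $\mathbb C$. For $k\in\mathbb Z$ set $u_k=e^{p_hkh}/L_h(p_h)$, and let the linear equations for $x_z,e_z$, with $r_z=0$, respond to this input from $t=-\infty$. Then

$$x_{si}(kh)=e^{p_hkh}\quad\text{for all }i,k.\tag{20}$$

Serve slaves $1,\dots,N_a$ cyclically and leave the other entries at zero. The mean of the table after step $k$ is

$$\frac1N\sum_{l=0}^{N_a-1}e^{p_h(k-l)h}=e^{p_hkh}\,\frac{1-e^{-p_hN_ah}}{N(1-e^{-p_hh})}=u_k ,$$

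so the loop is closed. With $q_z=x_z+e_z$, $\hat\theta_z=\theta_z$ and $f_z=\sigma_z=0$, equation (9) holds as well. Restricting to $t\ge0$ gives a solution.

This solution diverges. Indeed, the increments of (20) grow like $\varrho^k$, while $x_z=q_z+(\dot q_z-r_z)/\lambda_z$ implies

$$|x_z(kh+h)-x_z(kh)|\le\Big(h+\frac2{\lambda_z}\Big)\sup_{[kh,kh+h]}|\dot q_z|+\frac{2\|r_z\|_\infty}{\lambda_z}.\tag{21}$$

If $T\ge T_*$, letting $h\to0$ with $Nh\to T+\delta/2$ would contradict Theorem 2. Hence $T<T_*$.

Just before step $k$, the served slaves have errors of size $\varrho^k|1-e^{-p_hlh}|$, $l=1,\dots,N_a$. The other slaves have errors of size $\varrho^k$. Under (19), and for small $\delta$, the strictly largest error has $l=N_a$. It belongs to the slave whose turn it is, so TOD produces exactly this schedule. ∎

**Theorem 3.** Let Assumptions 1 and 4 hold, let $n\ge2$, and let TOD be unweighted. Suppose that for some $\omega_0>0$ the phase $\phi=\arg L(j\omega_0)$ satisfies

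$$\frac\pi6<\phi<\frac\pi2,\qquad \phi<\operatorname{Im}L(j\omega_0).\tag{22}$$

Then:

1. TOD is unstable at values of $T$ arbitrarily close to $\Theta(\omega_0)$;
2. if $\Theta(\omega_0)=T_*$, TOD is unstable at every $T$ in some nonempty interval $(T_1,T_*)$;
3. if moreover $\omega_0$ is the only maximizer of $\Theta$, then $T_1$ can be chosen so that TOD is robustly unstable at every $T\in(T_1,T_*)$.

*Proof.* Put $\bar T=\Theta(\omega_0)$ and $\bar S=2\phi/\omega_0$. By (22), $\bar S<\bar T$. Moreover,

$$L(j\omega_0)(1-e^{-2j\phi})=2j\operatorname{Im}L(j\omega_0)=j\omega_0\bar T,$$

so $F(j\omega_0;\bar T,\bar S)=0$. At this point

$$\partial_TF=j\omega_0,\qquad\partial_SF=-j\omega_0|L(j\omega_0)|e^{-j\phi},$$

and these numbers are linearly independent over $\mathbb R$. The implicit function theorem gives smooth real functions $T(p),S(p)$, defined near $j\omega_0$ and equal to $\bar T,\bar S$ there, such that $F(p;T(p),S(p))=0$.

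On $[0,\bar S]$ we have $|1-e^{-j\omega_0t}|=2\sin(\omega_0t/2)$. This function has a positive derivative because $\phi<\pi/2$. Its final value $2\sin\phi$ exceeds one because $\phi>\pi/6$. Writing $|1-e^{-pt}|=t\,|(1-e^{-pt})/t|$ shows that it is smooth in $(p,t)$ up to $t=0$. Hence (19) holds for all $(p,S)$ near $(j\omega_0,\bar S)$.

By Lemma 4, for all small $\zeta>0$, TOD is unstable at $T(j\omega_0+\zeta)$, and this value is less than $T_*$. Letting $\zeta\to0$ proves Claim 1. If $\bar T=T_*$, the intermediate value theorem proves Claim 2.

For Claim 3, we first show that the spiral is the dominant mode of the cyclic schedule. Let $F_*=F(\cdot\,;T_*,\bar S)$. By Lemma 4, it has no zero with positive real part. Its zero at the origin is simple. If $F_*(j\omega)=0$ with $\omega\ne0$, then $|L(j\omega)-j\omega T_*|=|L(j\omega)|$. This means $\Theta(|\omega|)=T_*$, so $\omega=\pm\omega_0$.

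Let $\nu$ be the order of the zero at $j\omega_0$. Linearizing $F(p;T(p),S(p))=0$ in $(T,S)$ gives, for some complex $c_1\ne0$,

$$T(p)-T_*=\operatorname{Re}\big[c_1(p-j\omega_0)^\nu\big]+o(|p-j\omega_0|^\nu).$$

If $\nu\ge2$, the right side is positive at some nearby $p$ with $\operatorname{Re}p>0$, contrary to Lemma 4. So $\pm j\omega_0$ are simple zeros.

On the half-strip $\operatorname{Re}p\ge0$, $|\operatorname{Im}p|\le\pi/h$, we have $|1-e^{-ph}|\ge c_2\min\{|p|h,1\}$ for an absolute constant $c_2>0$. A zero of $F_h$ there satisfies $N|1-e^{-ph}|\le2B$. These zeros therefore stay bounded as $(h,Nh,N_ah)\to(0,T_*,\bar S)$. Take $\zeta$ and $\delta$ small. By Hurwitz's theorem, the only zeros of $F_h$ in the half-strip are then $0$, $p_h$ and $\bar p_h$, and they are simple.

Fix such $h$ and $N$. Multiply the positions, velocities, table and histories of the solution in Lemma 4 by $R>0$. Consider any TOD solution whose initial data lie within distance one of the resulting data. By Lemma 1, its signals $r_z$ are bounded independently of $R$.

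Drive the linear equations with these initial data and these $r_z$, but under the cyclic schedule. Let tildes denote the deviation from the scaled spiral, and set $\tilde u_k=0$ for $k<0$. By (17), $\tilde x_{si}(kh)=(\ell*\tilde u)_k+O(1)$. By (5),

$$N(\tilde u_k-\tilde u_{k-1})-(\ell*\tilde u)_k+(\ell*\tilde u)_{k-N_a}=O(1),\qquad k\ge0,$$

with constants independent of $k$ and $R$.

The symbol of the left side is $F_h$. As a function of $e^{-ph}$, it is analytic on the closed unit disc and equals $N$ at the origin. Its zeros of least modulus are simple and have modulus $1/\varrho<1$. The Taylor coefficients of $1/F_h$ are therefore $O(\varrho^k)$. It follows that $\tilde u_k$, $\tilde x_{si}(kh)$ and $\tilde\eta_{i,k}$ are all $O(\varrho^k)$, uniformly in $R$.

Along the scaled spiral, the largest transmission error exceeds the others by at least $c_3R\varrho^k$, with $c_3>0$. For large $R$ the deviations cannot change the choice in (6). By induction on $k$, the TOD solution follows the cyclic schedule forever. The increments of $x_{s1}(kh)$ then have size at least $(R|e^{p_hh}-1|-O(1))\varrho^k$, so the solution diverges by (21). ∎

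**Remark 3.** Under the hypotheses of Claim 2, let $N_c(h)$ be the largest $N$ for which TOD, with $f_z=\sigma_z=0$, fails to synchronize. Theorems 2 and 3 give

$$\lim_{h\to0}hN_c(h)=T_* .$$

No protocol fails beyond $N_*(h)$. By this measure, TOD is asymptotically as bad as the worst protocol.

We finish by showing that the hypotheses can be met.

**Corollary 1.** Let Assumptions 1 and 4 hold, let $n\ge2$, and let TOD be unweighted. Take $\beta_z=\lambda_z=1$, $\alpha_z=\varepsilon$ and $\kappa_z=2\varepsilon$.

1. Fix $D\in(\pi/2,3\pi/2)$. For small $\varepsilon>0$, all hypotheses of Theorem 3, including those of Claim 3, hold. They persist under small changes of the eight gains and the two delays. As $\varepsilon\to0$,
$$T_*=\frac{\cos^3(\pi/6-D/3)+o(1)}{2\varepsilon^2}.$$
2. Let $D=0$. For small $\varepsilon$, and then small $h$, the TOD system synchronizes for $N=1$, has a diverging solution for some $N>1$, and synchronizes for all $N>N_*(h)$.

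*Proof.* Write $\omega=1+\varepsilon(x+\frac12)$ and $x=\tan\vartheta$, with $|\vartheta|<\pi/2$. Then $1/H_z(j\omega)=2j\varepsilon(1+jx)+O(\varepsilon^2)$. Consequently,

$$4\varepsilon^2L(j\omega)\to\cos^2\vartheta\;e^{j(\pi-D-2\vartheta)},\qquad 2\varepsilon^2\Theta(\omega)\to\Phi(\vartheta):=\cos^2\vartheta\,\sin(D+2\vartheta),$$

together with all derivatives, uniformly for bounded $x$.

Other frequencies do not affect the maximum. For $\omega\le\frac12$, $\Theta$ is bounded uniformly in $\varepsilon$. For $\omega\ge\frac12$ and $|x|>3$, we have $|1/H_z|\ge|1-\omega^2|-2\varepsilon\ge\varepsilon(|x|-3)$, so $2\varepsilon^2|\Theta|\le8/(|x|-3)^2$.

Now $\Phi'=2\cos\vartheta\cos(D+3\vartheta)$. The positive critical values are $\cos^3\vartheta$, taken at $\vartheta\in\vartheta_*+\frac{2\pi}3\mathbb Z$, where $\vartheta_*=\pi/6-D/3$. In Claim 1, $\vartheta_*\in(-\pi/3,0)$. It is thus the unique maximizer, and $\Phi''(\vartheta_*)=-6\cos\vartheta_*<0$.

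For small $\varepsilon$, $\Theta$ therefore has a unique, nondegenerate maximizer. The phase there tends to $\pi/2+\vartheta_*\in(\pi/6,\pi/2)$, and $\operatorname{Im}L\to\infty$, so (22) holds. These properties survive small changes of the parameters, because $\Theta$ depends smoothly on them and tends to zero at infinity locally uniformly in them. This proves Claim 1.

For $D=0$, the frequency with $\vartheta=\pi/3$ has limiting phase $\pi/3$ and satisfies (22). Theorem 3 gives a diverging solution for some $N>1$, and Theorem 2 covers $N>N_*(h)$.

For $N=1$, the samples of $X=\operatorname{col}\{x_m-x_{s1},\dot x_m,\dot x_{s1},e_m,e_{s1}\}$ satisfy $X_{k+1}=(I+hA+O(h^2))X_k$ up to a square-summable term. Here $A$ describes the unsampled loop with $r_z=0$. Along that loop, the function

$$|x_m-x_{s1}|^2+\sum_z\big(|\dot x_z|^2+\kappa_z|e_z|^2\big)$$

has derivative $-2\sum_z(\alpha_z|\dot x_z|^2+\kappa_z|e_z|^2)$. By LaSalle's principle, $A$ is Hurwitz. For small $h$, the sequence $X_k$ is therefore square summable, and so is $v_k=x_{s1}(kh)-x_{s1}(kh-h)$, $k\ge1$. Lemma 3 completes the proof. ∎

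## IV. Discussion

The criteria of [1], [2] and those given here describe different mechanisms. When $Nh$ is small, the table is nearly current, and the controllers' damping absorbs its error. When $Nh$ is large, the table supplies the damping. Corollary 1 shows that a true instability can lie between the two regimes. Removing slaves from a working system can therefore destabilize it.

The damping has a cost in transparency. If $v_k\equiv v$ and $W_k$ stays bounded, then (11) shows that $w_k^\top v$ has time average $\frac{N+1}2|v|^2$. The mean of the table thus trails the reports by $(N+1)/2$ steps, whatever the protocol. The resulting drag on the master grows with $N$.

The results have several limits. As in [1], the forces are assumed square integrable, so sustained contact is not covered. Lemma 2 uses equal weights in the average, and Assumption 3 requires a forward channel that does not slow down as $N$ grows. Sharpness is proved only as $h\to0$, for $n\ge2$, and when a maximizer of $\Theta$ satisfies (22). In the other cases (18) is a sufficient condition, and the exact TOD threshold remains open. No experiments are reported.

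## V. Conclusion

The table of stored slave positions in an SMMS system dissipates energy with a coefficient that grows with the number of slaves and does not depend on the protocol. With square-integrable forces, bounded delays and a rate-limited backward channel, the controller of [1] therefore synchronizes every sufficiently large group. For periodic transmission, constant delays and common slave gains, an explicit frequency criterion gives a sufficient size. On an open set of parameters, and with at least two joints, unweighted TOD attains this size as $h\to0$. Extending the analysis to sustained contact is a natural next step.

## References

[1] Y. Li, C. Li, K. Liu, J. Dong and R. Johansson, "Event-triggered control and communication for single-master multi-slave teleoperation systems with Try-Once-Discard protocol," arXiv:2510.02072, 2025.

[2] Y. Li, K. Liu, W. He, Y. Yin, R. Johansson and K. Zhang, "Bilateral teleoperation of multiple robots under scheduling communication," arXiv:1804.04290, 2018.

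[3] G. C. Walsh, H. Ye and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, no. 3, 2002.

[4] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[5] K. Liu, E. Fridman and L. Hetel, "Networked control systems in the presence of scheduling protocols and communication delays," *SIAM J. Control Optim.*, vol. 53, 2015; arXiv:1408.0147.

[6] S. H. J. Heijmans, R. Postoyan, D. Nešić and W. P. M. H. Heemels, "Computing minimal and maximal allowable transmission intervals for networked control systems using the hybrid systems approach," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[7] W. R. Ferrell, "Remote manipulation with transmission delay," *IEEE Trans. Hum. Factors Electron.*, vol. HFE-6, 1965.

[8] F. M. Atay, "Distributed delays facilitate amplitude death of coupled oscillators," *Phys. Rev. Lett.*, vol. 91, 094101, 2003.

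[9] A. J. Defazio, T. S. Caetano and J. Domke, "Finito: A faster, permutable incremental gradient method for big data problems," *Proc. ICML*, 2014; arXiv:1407.2710.

[10] M. Grinfeld, S. Volkov and A. R. Wade, "Convergence in a multidimensional randomized Keynesian beauty contest," *Adv. Appl. Probab.*, vol. 47, 2015; arXiv:1301.0887.

[11] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, no. 3, 1962.

[12] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.
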